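# Global Identification of Sparse Structures and Overlapping Communities in Graphical Models up to the Parameter-Counting Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precision matrix that is the sum of a sparse matrix and low-rank blocks describes variables that interact both directly and through communities. For disjoint communities, conditions are known under which this decomposition is locally identifiable once the partition is given. We let the communities overlap, and we treat their number, members and ranks, as well as the sparse graph, as unknown. We give a deterministic counting condition under which, for almost all parameter values, the true decomposition is the unique most parsimonious one. The condition is asymptotically sharp. For random communities of size $d$ and rank $r$ on $p$ nodes, with $r\log^2p\ll d\ll p/\log p$ and any fixed sparse graph of degree $o(p)$, identification holds up to $(1-\varepsilon)p^2/(2rd)$ communities. It fails beyond $(1+\varepsilon)p^2/(2rd)$, where the parameters outnumber the entries of the matrix. Near this threshold there are far more latent factors than observed variables, and the community part has full rank and no zero entry. The results cover unobserved global factors and binary data, and they give consistent recovery of the whole structure without an irrepresentability condition.

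## 1 Introduction

Graphical models describe conditional dependence among genes, brain regions, test items and asset returns. In such data, dependence often has two sources. A few pairs of variables interact directly, while larger groups, or communities, interact through a shared mechanism. The two can be interpreted separately only if the distribution of the data determines each of them.

Chandrasekaran et al. (2011, 2012) studied this question for the sum of a sparse matrix and one low-rank matrix. Shi, Wang and Ying (2024) refined the low-rank part into diagonal blocks, one for each community, after regressing out observed global factors. They proved local identifiability, with the partition held fixed, under a transversality condition. They also proved selection consistency in fixed dimension under an adaptive irrepresentability condition. They left open the cases of overlapping communities, unobserved global factors and discrete data.

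Overlap changes the problem, because a sum of many overlapping blocks need not be block diagonal, sparse or of low rank. The evident limit is that a symmetric matrix cannot determine more than $p(p+1)/2$ parameters. We ask whether this limit can be reached when the memberships themselves are unknown.

The closest results come from factor analysis, where the sparse part is diagonal. For one dense block, parameter counting gives the Ledermann bound, and Bekker and ten Berge (1997) proved generic global identifiability below it. For a known sparse loading pattern, the criteria of Anderson and Rubin (1956) and Hosszejni and Frühwirth-Schnatter (2022) allow fewer than $p/2$ factors. Drton et al. (2023) showed that sparse factor models can have less than their expected dimension, and their lower bound on the dimension assumes a triangular pattern with at most $p$ factors. The criteria of Sturma et al. (2025) identify factors recursively, but cannot take a first step when every pair of variables shares two factors. For an unknown pattern, Bing et al. (2020) assume pure variables, and Anandkumar et al. (2013) assume an expanding loading matrix of full column rank.

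We show that the counting limit is asymptotically attained. The contributions are as follows.

1. We prove a local-to-global theorem (Theorem 1). If transversality survives the deletion of any one node and two matching conditions hold, then almost every precision matrix in the model determines the sparse part, the number of communities and every block.
2. We verify these conditions by a count (Theorem 2). Spread the parameters of each community evenly over its pairs of nodes. For a sparse graph and communities with small pairwise overlaps, it suffices that each pair receives slightly less than one parameter. This gives the sharp threshold $p^2/(2rd)$ for random communities (Corollary 1).
3. We give a second criterion that allows large overlaps and nesting when there are fewer factors (Theorem 3). It covers the model of Shi, Wang and Ying with the global factors unobserved.
4. We show that a three-stage procedure recovers the whole structure consistently, for Gaussian or binary data (Theorem 4).

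The main device is an exchange lemma. It replaces a community by roughly as many sparse edges as the community has parameters, which turns transversality into a problem of packing graphs. The lemma uses a degeneration in the spirit of Draisma (2008), and we solve the packing problem by a random greedy process in rounds, following Rödl (1985). We also use three ideas from rigidity theory: the tangent space argument of Connelly (2005), node deletion as in Jackson, Jordán and Tanigawa (2016), and the rigid partitions of Krivelevich, Lew and Michaeli (2023).

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notation

Let $[p]=\{1,\dots,p\}$ with $p\ge3$, and let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. For $C\subseteq[p]$, $\mathbb R^C$ is the space of vectors supported on $C$. We write $x\vee y=xy^\top+yx^\top$. For subspaces $U$ and $W$, $U\vee W$ is the span of all $x\vee y$ with $x\in U$ and $y\in W$. Direct sums need not be orthogonal.

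A graph on $[p]$ is identified with its edge set $E$. A pair of distinct nodes is *free* if it is not an edge, and its two nodes are then *free neighbours*. The set $N(v)$ consists of $v$ and its neighbours in $E$. The space of symmetric matrices that vanish on all free pairs is $\Omega(E)$. In conditions on two nodes $u,v$, the case $u=v$ is included.

## 2 Graphical models with overlapping communities

A *decomposition* is a list $\theta=(S,L_1,\dots,L_m)$ of real symmetric $p\times p$ matrices, with $m\ge0$ and all $L_k\ne0$. It represents the matrix

$$\Theta=\Phi(\theta)=S+L_1+\dots+L_m. \tag{1}$$

Let $E$ be the off-diagonal support of $S$. The $k$-th *community* $C_k$ is the set of nonzero rows of $L_k$. We write $d_k=|C_k|$, $r_k=\operatorname{rank}(L_k)$, and $U_k$ for the column space of $L_k$. The communities containing a node $v$ are indexed by $K(v)=\{k:v\in C_k\}$.

The *pattern* of $\theta$ is $\mathcal P=(E,(C_k,r_k)_{k\in[m]})$. The decompositions with this pattern form a smooth semialgebraic manifold $\mathcal M(\mathcal P)$, whose dimension is the number of parameters,

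$$\operatorname{df}(\mathcal P)=p+|E|+\sum_{k=1}^m\nu_k,\qquad \nu_k=r_kd_k-\binom{r_k}{2}.$$

"Almost every" refers to Lebesgue measure in the charts of this manifold. The conditions $\Theta\succ0$, $L_k\succeq0$ and $L_k\preceq0$ define open subsets of it, so our results hold under any of these restrictions.

### 2.1 Latent communities and grouped latent variables

Let $\boldsymbol X=\Gamma^\top\boldsymbol W+\boldsymbol R$, where $\boldsymbol W\in\mathbb R^q$ contains global factors and $\boldsymbol R\sim N(0,\Theta^{-1})$ is independent of $\boldsymbol W$. Both interpretations in Shi, Wang and Ying (2024) lead to (1) when disjointness is dropped.

In the first, each member $i$ of community $k$ has an effect $a_{ki}\in\mathbb R^{r_k}$, and $(L_k)_{ij}=a_{ki}^\top a_{kj}$. In the second, there are $m$ groups of latent variables, conditionally independent given the observed ones, and group $H_k$ is adjacent only to nodes in $C_k$. Marginalization gives $L_k=-\Theta_{O,H_k}\Theta_{H_k}^{-1}\Theta_{O,H_k}^\top$ in terms of the joint precision matrix.

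### 2.2 Unobserved global factors and other data types

Suppose that $\boldsymbol W\sim N(0,I_q)$ is unobserved and that $\Gamma$ has rank $q$. The precision matrix of $\boldsymbol X$ is then $\Theta+L_{m+1}$, where

$$L_{m+1}=-\Theta\Gamma^\top(I_q+\Gamma\Theta\Gamma^\top)^{-1}\Gamma\Theta,\qquad \Gamma^\top\Gamma=(\Theta+L_{m+1})^{-1}-\Theta^{-1}.$$

For fixed $\Theta$, these formulas give a diffeomorphism between the matrices $\Gamma^\top\Gamma$ and an open set of matrices of rank $q$. Generic unobserved global factors therefore form one more community, with $C_{m+1}=[p]$ and $r_{m+1}=q$.

For binary data we use the model $\mathbb P(\boldsymbol X=x)\propto\exp(x^\top\Theta x/2)$ on $\{0,1\}^p$, as in Chen et al. (2016). It is a minimal exponential family, so the distribution determines $\Theta$. Finally, if $\Theta$ is read as a covariance matrix, with $E=\emptyset$ and positive semidefinite blocks of rank one, then (1) is sparse factor analysis with independent factors.

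## 3 Proposed method

The following procedure searches over all patterns. It is meant to show what the data determine, and it is not computationally efficient.

In the first stage we compute an unstructured estimate $\widehat\Theta$ from $n$ independent observations. For Gaussian data this is the inverse sample covariance matrix, after regressing out any observed factors. For binary data it is the maximum likelihood estimate. For fixed $p$, both have error $O_P(n^{-1/2})$.

In the second stage, for each pattern with $\operatorname{df}(\mathcal P)\le p(p+1)/2$, we compute

$$\rho_n(\mathcal P)=\inf_{\theta\in\mathcal M(\mathcal P)}\|\widehat\Theta-\Phi(\theta)\|_F .$$

Given a tolerance $\gamma_n>0$, we keep the patterns with $\rho_n(\mathcal P)\le\gamma_n$. Among them, $\widehat{\mathcal P}$ is one with the fewest parameters and, subject to that, the fewest communities.

In the third stage we take any $\widehat\theta\in\mathcal M(\widehat{\mathcal P})$ with $\|\widehat\Theta-\Phi(\widehat\theta)\|_F\le\rho_n(\widehat{\mathcal P})+1/n$.

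## 4 Theoretical properties

Throughout, $\theta^*$ is the true decomposition, $\mathcal P$ is its pattern, and $m\ge1$.

### 4.1 Identifiability

Every matrix has the trivial decomposition $S=\Theta$. When the pattern is unknown, uniqueness must therefore be stated in terms of parsimony.

**Definition 1.** The decomposition $\theta^*$ is *globally identifiable* if every decomposition of $\Phi(\theta^*)$, other than a relabelling of $\theta^*$, has either more parameters, or equally many parameters and more communities.

Competing decompositions may have any graph, supports, ranks and signs. The second clause is needed because one Cholesky step splits a block of rank two into two blocks of rank one without changing the parameter count. In particular, a globally identifiable decomposition is the only decomposition of its matrix in all of $\mathcal M(\mathcal P)$.

The image of the differential of $\Phi$ on $\mathcal M(\mathcal P)$ at $\theta$ is

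$$\mathcal T(\theta)=\Omega(E)+\mathcal T_1+\dots+\mathcal T_m,\qquad \mathcal T_k=U_k\vee\mathbb R^{C_k},\quad \dim\mathcal T_k=\nu_k. \tag{2}$$

Let $A=(A_k)$ and $Y=(Y_k)$ range over lists of $p\times r_k$ matrices whose rows outside $C_k$ vanish. Define $J_A(Y)$ as the vector of entries of $\sum_k(A_kY_k^\top+Y_kA_k^\top)$ on the free pairs.

If the columns of $A_k$ are a basis of $U_k$, then $\operatorname{rank}J_A\le\sum_k\nu_k$, with equality exactly when the sum (2) is direct. By continuity the inequality holds for every $A$. We call $\mathcal P$ *transversal* if equality holds for some $A$. Since minors are polynomials, equality then holds for almost every $A$, hence for almost every list of column spaces and almost every $\theta$.

Let $\mathcal P-v$ be the pattern obtained by removing $v$ from every community, keeping $E$ and the ranks. A set $K\subseteq[m]$ is *matched outside* $Z\subseteq[p]$ if we can choose $r_k$ nodes of $C_k\setminus Z$ for each $k\in K$, with no node chosen twice.

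**Assumption 1.** For some ordering of the communities, the following hold.

1. For every node $v$, the pattern $\mathcal P-v$ is transversal.
2. For all nodes $u,v$, the set $K(u)\cup K(v)$ is matched outside $N(u)\cup N(v)$.
3. For every $k$ and $v\in C_k$, the set $\{l\in K(v):l>k\}$ is matched outside $C_k\cup N(v)$.

Part (2) implies $r_k<d_k$, so $\mathcal P-v$ is a valid pattern. For a given ordering, the assumption can be checked in randomized polynomial time by rank and matching computations. Parts (2) and (3) involve only the communities through one or two nodes, so they allow the total rank to exceed $p$.

**Theorem 1.** *Under Assumption 1, $\mathcal P$ is transversal and almost every $\theta^*\in\mathcal M(\mathcal P)$ is globally identifiable.*

**Remark 1.** Transversality alone is not enough. Split one community of rank one into two halves of size at least four, and let $E$ consist of all pairs between the halves. This pattern is transversal, also after deleting a node. Changing the sign of the loadings on one half, and adjusting $S$, generically gives a second decomposition with the same pattern. For one positive semidefinite block and a known graph, the passage from node deletion to global uniqueness goes back to Jackson, Jordán and Tanigawa (2016). See Garamvölgyi et al. (2025) for sharp degree conditions in that setting.

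### 4.2 The parameter-counting limit

Community $k$ has about $r_kd_k$ parameters and about $d_k^2/2$ pairs of nodes, so we give it the weight $\omega_k=2r_k/d_k$.

To allow hierarchies, we split $[m]$ into nonempty consecutive intervals $I_1<\dots<I_H$, called *levels*. The basic case is $H=1$. Unobserved global factors form a last level of their own. Define the *sparsity* and the *load* by

$$\sigma=\max_{v\in[p],\,k\in[m]}\frac{|N(v)\cap C_k|}{d_k},\qquad \Lambda=\sum_{h=1}^H\Lambda_h,\qquad \Lambda_h=\max_{\{i,j\}\text{ free}}\ \sum_{k\in I_h:\ i,j\in C_k}\omega_k .$$

**Assumption 2.** For a constant $c>0$, the following hold.

1. (Low rank) $r_k\le c\,d_k/\log^2p$ for every $k$.
2. (Small pairwise overlap) $|C_k\cap C_l|\le c\,d_k/\log p$ whenever $l\ne k$ and the level of $l$ is at most that of $k$.

This assumption does not bound the number of communities through a node by a constant, and it does not require the sizes or ranks to be comparable. Our main result is the following.

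**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, with the following property. If a pattern satisfies Assumption 2 with this $c$ and*

$$2\sigma+\Lambda\le1-\varepsilon, \tag{3}$$

*then it satisfies Assumption 1. In particular, almost every decomposition with this pattern is globally identifiable.*

**Remark 2.** Neither coefficient in (3) can be lowered. For $\sigma$, take one community of rank one and size $d=p$, and let $E$ consist of two cliques on its halves. Then $\sigma=1/2$ and $\Lambda=2/d$. Multiplying the loadings by $t$ on one half and by $1/t$ on the other gives a continuum of decompositions with the same sum. For $\Lambda$, sharpness follows from the next result.

**Corollary 1.** *Let $p\to\infty$, with $r\log^2p=o(d)$, $d=o(p/\log p)$ and $q=o(p/\log^2p)$. Let $E$ be any nonrandom graph of maximum degree $o(p)$. Let $C_1,\dots,C_m$ be independent uniform $d$-subsets of $[p]$, each with rank $r$. If $q\ge1$, add the community $[p]$ with rank $q$. Fix $\varepsilon\in(0,1)$.*

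1. *If $m\le(1-\varepsilon)p^2/(2rd)$, then with probability tending to one, almost every decomposition with this pattern is globally identifiable.*
2. *If $m\ge(1+\varepsilon)p^2/(2rd)$ and $p$ is large, then no decomposition with this pattern is globally identifiable. Almost every one lies in a continuum of decompositions with the same pattern and the same sum.*

**Remark 3.** Take $q=0$ and $m\sim(1-\varepsilon)p^2/(2rd)$. By Chernoff's bound, with high probability every node lies in about $(1-\varepsilon)p/(2r)$ communities and every pair in about $(1-\varepsilon)d/(2r)$. Thus $\sum_kL_k$ generically has no zero entry. It generically has full rank as well, since Hall's theorem matches the nodes to distinct factors. For $r=1$ and $d=\lceil\log^3p\rceil$, second moments identify about $p^2/(2\log^3p)$ Gaussian latent variables from $p$ observed ones. To our knowledge, Corollary 1 is new even for $E=\emptyset$ and a known pattern.

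Assumption 2 excludes a few large sectors nested inside one global factor. The next criterion covers large overlaps when there are fewer factors.

**Theorem 3.** *Suppose that for some $\varepsilon\in(0,1)$, all nodes $u,v$, all $l\in[m]$ and all $k<l$,*

$$|C_l\setminus(N(u)\cup N(v))|\ge\varepsilon d_l,\qquad |C_l\setminus(C_k\cup N(v))|\ge\varepsilon d_l. \tag{4}$$

*Suppose also that $\sum_{k\in K(v)}r_k/d_k\le\varepsilon/(12\log p)$ for every $v$. Then Assumption 1 holds.*

For example, take disjoint communities of size at most $p/2$, followed by $q$ unobserved global factors, and a graph of maximum degree $s$. Theorem 3 applies with $\varepsilon=1/4$ if $s+1\le d_k/4$ and $r_k/d_k+q/p\le1/(48\log p)$ for each of the disjoint communities.

### 4.3 Asymptotic analysis

As in Shi, Wang and Ying (2024), we fix $p$ and let $n\to\infty$.

**Theorem 4.** *Let Assumption 1 hold, and let $\gamma_n\to0$ with $\sqrt n\,\gamma_n\to\infty$. The following holds for almost every $\theta^*\in\mathcal M(\mathcal P)$. If $\widehat\Theta-\Phi(\theta^*)=O_P(n^{-1/2})$, then, after relabelling the estimated communities,*

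$$\mathbb P(\widehat{\mathcal P}=\mathcal P)\to1,\qquad \|\widehat\theta-\theta^*\|=O_P(n^{-1/2}).$$

Thus the graph, the number of communities, the memberships and the ranks are all recovered exactly with probability tending to one. No irrepresentability condition or separate clustering step is needed.

## 5 Conclusion

Overlapping communities and a sparse graph can be identified from one precision matrix until the number of parameters nearly equals the number of its distinct entries. This holds without pure nodes, and even when the communities sum to a dense matrix of full rank.

The results concern generic parameters, and the constant in Theorem 2 has not been optimized. We have not given a polynomial-time algorithm, or a sample size bound as $p$ grows. These are the main remaining questions. It would also be useful to remove the logarithmic factors from Assumption 2, and to find the exact boundary when both $\sigma$ and $\Lambda$ are bounded away from zero.

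## A Technical details

**Proof strategy.** Section A.1 states five lemmas, which are proved in Section A.7. For Theorem 1, we show that a competing decomposition has the same space $\mathcal T$ as the truth. We then read the communities off the matrices in $\mathcal T$ that are supported on one row and column. For Theorem 2, we exchange the communities for edges one at a time, and we show that enough free pairs remain until the last exchange.

### A.1 Lemmas

We use Sard's theorem, Hall's theorem and three facts about semialgebraic sets (Bochnak, Coste and Roy, 1998, Sections 2.8–2.9). Such a set is a finite union of smooth submanifolds. Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $V$ satisfies $\dim(\overline V\setminus V)<\dim V$.

We also use the inequality of Freedman (1975) in the following form. If $\xi_1,\xi_2,\ldots\in[0,M]$ is a finite adapted sequence whose conditional means sum to at most $\lambda$ almost surely, then for $x>0$,

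$$\mathbb P\Big(\sum_l\xi_l\ge\lambda+x\Big)\le\exp\Big(-\frac{x^2}{2M(\lambda+x)}\Big). \tag{5}$$

Indeed, the conditional variances sum to at most $M\lambda$.

**Lemma 1.** *Let $K\subseteq[m]$ and $Z\subseteq[p]$.*

1. *If $K$ is matched outside $Z$, then $\mathbb R^Z+\sum_{k\in K}U_k$ is a direct sum for almost every $\theta$.*
2. *The set $K$ is matched outside $Z$ if $C_k\setminus Z\neq\emptyset$ for all $k\in K$ and $\sum_{k\in K\cap K(j)}r_k/|C_k\setminus Z|\le1$ for all $j\notin Z$.*

**Lemma 2.** *For almost every $\theta\in\mathcal M(\mathcal P)$, every decomposition $\theta'$ of $\Phi(\theta)$ with at most $\operatorname{df}(\mathcal P)$ parameters satisfies $\mathcal T(\theta)\subseteq\mathcal T(\theta')$.*

For the next lemma, give community $k$ a set of $r_k$ labels, called *factors*, and let $k(\alpha)$ be the community of factor $\alpha$.

**Lemma 3.** *A pattern is transversal if there are disjoint sets $B_\alpha\subseteq C_{k(\alpha)}$, one for each factor, such that*

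1. *any two nodes of $\bigcup_kC_k$ have a common free neighbour in each $B_\alpha$;*
2. *$B_\beta\not\subseteq C_k$ whenever $k<k(\beta)$.*

We now define the *exchange* of a community $(C,r)$ in a pattern with graph $G$. Choose an ordering of $C$ and a positive integer $g\le|C|/r$. Let $B_1,\dots,B_r$ be the first $r$ consecutive groups of $g$ nodes, and let $B$ be their union. Let $F$ consist of

- all free pairs inside $B$;
- for each $j\in C\setminus B$, the pairs joining $j$ to its first $r$ free neighbours in $C$, or to all of them if there are fewer.

The exchange deletes the community and replaces $G$ by $G\cup F$. It is *successful* if, with respect to $G$, any two nodes of $C$ have a common free neighbour in each of $B_1,\dots,B_r$.

**Lemma 4 (Exchange).** *If an exchange is successful and the resulting pattern is transversal, then the original pattern is transversal.*

**Lemma 5.** *Let $\mathcal P$ be transversal. The following holds for almost every $\theta\in\mathcal M(\mathcal P)$ and every pattern $\mathcal P'$ with $\operatorname{df}(\mathcal P')\le\operatorname{df}(\mathcal P)$. Each sequence $\theta_j\in\mathcal M(\mathcal P')$ with $\Phi(\theta_j)\to\Phi(\theta)$ has a subsequence converging to a point of $\mathcal M(\mathcal P')$.*

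### A.2 Proof of Theorem 1

Let the columns of $A_k$ be a basis of $U_k$. By Assumption 1 and Lemma 1(1), almost every $\theta^*$ has the following properties.

- (a) For every $v$, the matrices $\bar A_k$ obtained by setting row $v$ to zero have full column rank, and they make the sum (2) direct for $\mathcal P-v$.
- (b) For all $u,v$, the sum $\mathbb R^{N(u)\cup N(v)}+\sum_{k\in K(u)\cup K(v)}U_k$ is direct.
- (c) For every $k$ and $v\in C_k$, the sum $\mathbb R^{C_k\cup N(v)}+\sum_{l\in K(v),\,l>k}U_l$ is direct.

Fix such a $\theta^*$ that also satisfies the conclusion of Lemma 2, and write $\mathcal T=\mathcal T(\theta^*)$.

**Step 1: matrices supported on one row and column.** Suppose that $e_v\vee x=M_0+\sum_kM_k$, with $M_0\in\Omega(E)$ and $M_k=A_kY_k^\top+Y_kA_k^\top\in\mathcal T_k$. Set row and column $v$ to zero on both sides. By (a), every summand vanishes outside that row and column. Hence $M_0=e_v\vee z$ with $z\in\mathbb R^{N(v)}$, and $M_k=0$ for $k\notin K(v)$.

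For $k\in K(v)$ we have $\bar A_k\bar Y_k^\top+\bar Y_k\bar A_k^\top=0$. Since $\bar A_k$ has full column rank, $\bar Y_k=\bar A_kQ_k$ for a skew-symmetric $Q_k$. Replacing $Y_k$ by $Y_k-A_kQ_k$ leaves $M_k$ unchanged and makes $Y_k$ vanish outside row $v$. Thus $M_k=e_v\vee x_k$ with $x_k\in U_k$. The map $x\mapsto e_v\vee x$ is injective, so

$$x=z+\sum_{k\in K(v)}x_k,\qquad z\in\mathbb R^{N(v)},\quad x_k\in U_k. \tag{6}$$

If $x=0$, then (b) shows that $z$ and all $x_k$ vanish. Therefore

$$\mathcal T=\Omega(E)\oplus\mathcal T_1\oplus\dots\oplus\mathcal T_m. \tag{7}$$

In particular, $\mathcal P$ is transversal and $\dim\mathcal T=\operatorname{df}(\mathcal P)$.

**Step 2: the graph of a competitor.** Let $\theta'=(S',L_1',\dots,L'_{m'})$ be a decomposition of $\Phi(\theta^*)$ whose pattern $\mathcal P'$ has $\operatorname{df}(\mathcal P')\le\operatorname{df}(\mathcal P)$. We mark its attributes by primes. Lemma 2 gives $\mathcal T\subseteq\mathcal T(\theta')$, while $\dim\mathcal T(\theta')\le\operatorname{df}(\mathcal P')$. Hence $\mathcal T(\theta')=\mathcal T$, and the parameter counts are equal.

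If $\{u,v\}\in E'$, then $e_v\vee e_u\in\mathcal T$, so $x=e_u$ has the form (6). Since $e_u-z\in\mathbb R^{N(u)\cup N(v)}$, property (b) gives $e_u=z$. Thus $u\in N(v)$, and $E'\subseteq E$.

**Step 3: a competing block uses at most one true community.** Fix $h\in[m']$ and $b\in U_h'$. For every $v\in C_h'$ we have $e_v\vee b\in\mathcal T$, so $b$ has a representation (6). Set $x_k=0$ for $k\notin K(v)$. By (b), this representation is unique and is the same for all $v\in C'_h$. We obtain linear maps $z$ and $x_k$ on $U'_h$ with

$$b=z(b)+\sum_kx_k(b),\qquad z(b)\in\bigcap_{v\in C_h'}\mathbb R^{N(v)},\qquad x_k(b)\in U_k .$$

Say that $h$ *uses* $k$ if the map $x_k$ is nonzero. In that case $C_h'\subseteq C_k$.

Suppose that $k$ is the smallest index used by $h$, and pick $v\in C'_h$. For all $b\in U_h'$,

$$\sum_{l\in K(v),\,l>k}x_l(b)=b-z(b)-x_k(b)\in\mathbb R^{C_k\cup N(v)}.$$

By (c), every term on the left vanishes. So $h$ uses at most one index.

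**Step 4: conclusion.** For $v\in C_h'$ and $b\in U_h'$, the component of $e_v\vee b$ in the summand $\mathcal T_k$ of (7) is $e_v\vee x_k(b)$. Matrices in $\Omega(E')$ have zero component in $\mathcal T_k$. These two kinds of matrices span $\mathcal T(\theta')=\mathcal T$, so every $k$ is used by some $h$. Hence $m'\ge m$.

Suppose that $m'=m$. After relabelling, $k$ is used by block $k$ and by no other. With $W=x_k(U_k')\subseteq U_k$, taking components in (7) gives

$$W\vee\mathbb R^{C_k'}=U_k\vee\mathbb R^{C_k}.$$

For each $v\in C_k$, the right side contains a matrix with nonzero $(v,v)$ entry. This forces $v\in C_k'$, so $C_k'=C_k$.

If $y\in U_k$ is orthogonal to $W$, then $y^\top My=0$ for every $M$ on the left side. Taking $M=y\vee y$ gives $y=0$, so $W=U_k$.

A node $u$ in the support of $z(b)$ would satisfy $C_k\subseteq N(u)$, contrary to Assumption 1(2). Hence $z=0$ and $U_k'=W=U_k$.

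It follows that $L_k'\in\mathcal T_k$ for every $k$, and $S'\in\Omega(E)$. The two decompositions have the same sum, so (7) gives $\theta'=\theta^*$. $\square$

### A.3 Proof of Theorem 2

Steps 1–3 show that, for each $\varepsilon$ and all sufficiently small $c$, Assumption 2 and (3) imply that $\mathcal P$ is transversal. Step 4 deduces Assumption 1.

Set

$$\eta=\frac{\varepsilon}{20},\quad T=\Big\lceil\frac{2}{\varepsilon\eta}\Big\rceil,\quad \delta=\varepsilon2^{-T},\quad \zeta=\min\Big\{\frac\eta T,\frac\delta2\Big\},\quad g=\Big\lceil\frac{10\log p}{\delta}\Big\rceil .$$

All requirements that $c$ be small depend only on $\varepsilon$. Assumption 2(1) gives $p/\log^2p\ge1/c$, so we may assume that $p>T$. It also gives $r_kg^2\le2\eta d_k$ for small $c$. Hence

$$r_kg\le d_k,\qquad (r_kg/d_k)^2\le\eta\,\omega_k. \tag{8}$$

Since $\sigma\le1/2$, community $k$ contains at least $d_k^2/4$ free pairs. Summing the weights over all free pairs gives $\sum_kr_kd_k/2\le\Lambda p^2/2$. In particular, $m\le p^2$.

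**Step 1: division into rounds.** Split $[0,\Lambda)$ into consecutive intervals of lengths $\Lambda_1,\dots,\Lambda_H$. Give each community an independent uniform time in the interval of its level. For $t\in[T]$, round $t$ consists of the communities with times in $[(t-1)\Lambda/T,\,t\Lambda/T)$.

Fix a free pair and a round. The communities of that round containing the pair have expected total weight at most $\Lambda/T$, and each weight is at most $2c/\log^2p$. For small $c$, (5) shows that

$$\sum_{l\text{ in round }t:\ i,j\in C_l}\omega_l\le\frac{\Lambda+\eta}{T} \tag{9}$$

except with probability $p^{-10}$. By a union bound, we can fix distinct times for which (9) holds for all free pairs $\{i,j\}$ and all rounds.

We treat the communities in order of time. If $l$ precedes $k$, then its level is at most that of $k$, so $|C_k\cap C_l|\le cd_k/\log p$.

**Step 2: the random process.** Start from $G=E$ and exchange the communities in turn. For each one, use the integer $g$ and an independent uniform ordering of its nodes. A pattern without communities is transversal. By Lemma 4, it is therefore enough to find an outcome in which every exchange is successful.

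For $u,v\in C_k$, let $X_k(u,v)$ be the set of their common free neighbours in $C_k$, with respect to the current graph $G$. Put

$$\mu=\frac{\Lambda+5\eta}{T},\qquad \phi_t=1-\sigma-t\mu,\qquad \psi_t=\varepsilon2^{-t}\qquad(0\le t\le T).$$

By (3), we have $\mu\le1/T$ and $\phi_t\ge\varepsilon/2$. Hence $\phi_{t-1}/\phi_t\le1+\eta$. Also $\psi_t\ge\delta$.

Let $(\mathrm H_t)$ be the statement that, for every community $k$ not yet exchanged and all $u,v\in C_k$,

$$|X_k(u,u)|\ge\phi_td_k,\qquad |X_k(u,v)|\ge\psi_td_k .$$

Initially $(\mathrm H_0)$ holds, because $1-2\sigma\ge\varepsilon$.

We claim that if $(\mathrm H_{t-1})$ holds at the start of round $t$, then with positive probability all exchanges in that round are successful and $(\mathrm H_t)$ holds at its end. Fixing such an outcome in each round proves transversality.

**Step 3: analysis of one round.** Note that $(\mathrm H_{t-1})$ implies $(\mathrm H_t)$. Run round $t$, but halt as soon as $(\mathrm H_t)$ fails. Every exchange that is carried out then starts from a state satisfying $(\mathrm H_t)$.

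Consider the exchange of community $l$, conditionally on the past. A given group of $g$ nodes misses a given set $X_l(u,v)$ with probability at most $(1-\delta)^g\le p^{-10}$. There are at most $p^3$ choices of the group and of $u,v$, and at most $p^2$ exchanges. So some exchange is unsuccessful with probability at most $p^{-5}$.

Next, let $\{i,j\}\subseteq C_l$ be currently free. The node $j$ has at least $\phi_td_l$ free neighbours in $C_l$, so $i$ is among the first $r_l$ of them with probability at most $r_l/(\phi_td_l)$. The same holds with $i$ and $j$ interchanged. Both nodes lie in $B$ with probability at most $(r_lg/d_l)^2$. By (8), the pair is added to $G$ with conditional probability at most $(1+\eta)\omega_l/\phi_t$.

By (9), for any pair these conditional probabilities sum over the round to at most

$$\pi=\frac{(1+\eta)(\Lambda+\eta)}{T\phi_t}.$$

Using $\Lambda+\eta\le1$ and $(1+\eta)^2\le1+3\eta$, we obtain

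$$\phi_{t-1}\pi\le\frac{\Lambda+4\eta}{T}\le\mu-\zeta,\qquad \pi\le\frac{2}{T\varepsilon}\le\frac1{20}. \tag{10}$$

Fix a community $k$ present at the start of the round, and fix $u,v\in C_k$. Let $x_0$ be the size of $X_k(u,v)$ at that time. Let $\kappa=1$ if $u=v$, and $\kappa=2$ otherwise. For $l$ in the round, let $\xi_l$ be the number of elements that $X_k(u,v)$ loses in exchange $l$. Set $\xi_l=0$ if this exchange is not carried out or if $l$ does not precede $k$.

An element $w$ is lost only if $\{u,w\}$ or $\{v,w\}$ is added to $G$, and this requires $w\in C_l$. Thus $0\le\xi_l\le cd_k/\log p$, and the conditional means sum to at most $\kappa\pi x_0$. Since $\kappa\pi x_0+\zeta d_k\le d_k$, (5) gives, for small $c$,

$$\mathbb P\Big(\sum_l\xi_l\ge\kappa\pi x_0+\zeta d_k\Big)\le\exp\Big(-\frac{\zeta^2\log p}{2c}\Big)\le p^{-10}.$$

There are at most $p^4$ triples $(k,u,v)$. With probability at least $1-p^{-5}-p^{-6}$, therefore, all exchanges carried out are successful and none of these deviations occurs.

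On this event, (10) shows that after each exchange, every remaining community satisfies

$$|X_k(u,u)|\ge\big((1-\pi)\phi_{t-1}-\zeta\big)d_k\ge\phi_td_k,$$

$$|X_k(u,v)|\ge\big(0.9\,\psi_{t-1}-\zeta\big)d_k\ge\psi_td_k .$$

The last inequality uses $\zeta\le\delta/2\le\psi_{t-1}/4$. So the round is never halted, and the claim follows.

**Step 4: verification of Assumption 1.** Return to the original ordering of the communities, and take $c\le\varepsilon/2$.

Since $1/d_k\le c$, deleting a node multiplies each $d_k$ by a factor of at least $1-c$. Thus $\mathcal P-v$ satisfies Assumption 2 with constant $2c$, and its value of $2\sigma+\Lambda$ is at most $(1-\varepsilon)/(1-c)\le1-\varepsilon/2$. For small $c$, Steps 1–3 applied with $\varepsilon/2$ show that $\mathcal P-v$ is transversal. This is part (1).

For part (2), let $Z=N(u)\cup N(v)$. Then $|C_k\setminus Z|\ge(1-2\sigma)d_k$. For $j\notin Z$, both $\{u,j\}$ and $\{v,j\}$ are free, so the sum in Lemma 1(2) is at most

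$$\frac{\Lambda/2+\Lambda/2}{1-2\sigma}\le1 .$$

For part (3), let $Z=C_k\cup N(v)$. For $l>k$ we have $|C_l\setminus Z|\ge(1-c-\sigma)d_l\ge d_l/2$. For $j\notin Z$ the pair $\{v,j\}$ is free, so the sum in Lemma 1(2) is at most $\Lambda\le1$.

Theorem 1 now completes the proof. $\square$

### A.4 Proof of Corollary 1

(1) Put the random communities in the first level and $[p]$, if present, in the second. Assumption 2(1) holds with $c=o(1)$.

Fix $Z\subseteq[p]$ and draw the elements of $C_k$ one at a time. For large $p$, each lies in $Z$ with conditional probability at most $2|Z|/p$. Apply (5) with $\lambda=2d|Z|/p$ and $x=\lambda+40\log p$. Except with probability $p^{-10}$,

$$|C_k\cap Z|\le4d|Z|/p+40\log p .$$

Use this for $Z=N(v)$ and, conditionally on $C_l$, for $Z=C_l$ with $l\neq k$. Since $m\le p^2$, with probability tending to one we have $\sigma=o(1)$, and all intersections of random communities have size $o(d/\log p)$. Together with $d=o(p/\log p)$, this gives Assumption 2(2) with $c=o(1)$.

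The random communities containing a given pair have expected total weight at most $m(2r/d)(d/p)^2\le1-\varepsilon$. Each weight is $o(1/\log^2p)$. By (5) and a union bound, $\Lambda_1\le1-\varepsilon/2$ with probability tending to one. The second level contributes $2q/p=o(1)$. So Theorem 2 applies with $\varepsilon/3$.

(2) For large $p$, we have $\operatorname{df}(\mathcal P)\ge mr(d-r/2)>p(p+1)/2$. The trivial decomposition therefore has fewer parameters. Moreover, the rank of the differential of $\Phi$ is less than $\dim\mathcal M(\mathcal P)$, and it is locally constant at almost every point. The constant rank theorem gives a fibre of positive dimension through each such point. $\square$

### A.5 Proof of Theorem 3

By (4), the sums in Lemma 1(2) needed for parts (2) and (3) of Assumption 1 are at most $\sum_{k\in K(j)}r_k/(\varepsilon d_k)\le1$.

For part (1), fix a node $w$. Independently, let each node $j\ne w$ join at most one set $B_\alpha$. For each $k\in K(j)$ and each factor $\alpha$ of $k$, it joins $B_\alpha$ with probability $12\log p/(\varepsilon d_k)$. By hypothesis, these probabilities sum to at most one.

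The hypothesis also gives $\varepsilon d_l\ge2$, so each set in (4) contains at least $\varepsilon d_l/2$ nodes other than $w$. For a factor $\alpha$ of $l$, the set $B_\alpha$ misses it with probability at most $p^{-6}$.

The number of factors is $\sum_j\sum_{k\in K(j)}r_k/d_k\le p$. Each factor must meet at most $2p^2$ sets in (4). Since $2p^{-3}<1$, some outcome meets them all. For this outcome, both conditions of Lemma 3 hold for $\mathcal P-w$. $\square$

### A.6 Proof of Theorem 4

Fix a globally identifiable $\theta^*$ that satisfies (7) and the conclusion of Lemma 5. By Theorem 1, this excludes only a null set. Put $\Theta^*=\Phi(\theta^*)$.

By (7), $\Phi$ is an immersion at $\theta^*$. Hence there are a neighbourhood $\mathcal N\subseteq\mathcal M(\mathcal P)$ of $\theta^*$ and a constant $c_*$ such that

$$\|\theta-\theta^*\|\le c_*\|\Phi(\theta)-\Theta^*\|_F\qquad\text{for }\theta\in\mathcal N. \tag{11}$$

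Call a decomposition *competitive* if its pair (number of parameters, number of communities) is lexicographically at most that of $\theta^*$. There is $\rho>0$ such that every competitive $\theta$ with $\|\Phi(\theta)-\Theta^*\|_F\le\rho$ has a relabelling in $\mathcal N$.

Indeed, suppose not. There are finitely many competitive patterns, so there is a sequence of counterexamples with one pattern and with sums tending to $\Theta^*$. By Lemma 5, a subsequence converges within that pattern to a decomposition of $\Theta^*$. By global identifiability, the limit is a relabelling of $\theta^*$, which is a contradiction.

With probability tending to one, $\rho_n(\mathcal P)\le\|\widehat\Theta-\Theta^*\|_F\le\gamma_n$. Also $\operatorname{df}(\mathcal P)\le p(p+1)/2$ by (7). On this event $\widehat\theta$ is competitive, and $\|\Phi(\widehat\theta)-\Theta^*\|_F\le2\gamma_n+1/n\le\rho$ for large $n$. After relabelling, $\widehat\theta\in\mathcal N$ and $\widehat{\mathcal P}=\mathcal P$. The third stage then gives

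$$\|\Phi(\widehat\theta)-\Theta^*\|_F\le2\|\widehat\Theta-\Theta^*\|_F+1/n,$$

and (11) yields the rate. $\square$

### A.7 Proofs of the lemmas

**Proof of Lemma 1.** (1) The sum is direct when the rows outside $Z$ of the concatenated matrix $(A_k)_{k\in K}$ have full column rank. This holds if the columns are the unit vectors at the matched nodes. It therefore holds for almost every $A$, and hence for almost every $\theta$.

(2) Let $K'\subseteq K$, and sum the hypothesis over $j\in\bigcup_{k\in K'}(C_k\setminus Z)$. This gives $\sum_{k\in K'}r_k\le|\bigcup_{k\in K'}(C_k\setminus Z)|$. Apply Hall's theorem with $r_k$ copies of each $k$. $\square$

**Proof of Lemma 2.** Each community has at least one parameter, so there are finitely many possible patterns $\mathcal P'$. Fix one. The set

$$\{(\theta,\theta')\in\mathcal M(\mathcal P)\times\mathcal M(\mathcal P'):\Phi(\theta)=\Phi(\theta')\}$$

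is semialgebraic, and hence a finite union of smooth submanifolds. By Sard's theorem, almost every $\theta$ is a regular value of the projection from each of these submanifolds to $\mathcal M(\mathcal P)$.

Take such a $\theta$, and let $(\theta,\theta')$ lie in one of the submanifolds. Every tangent vector $\dot\theta$ at $\theta$ lifts to a vector $(\dot\theta,\dot\theta')$ tangent to that submanifold. Differentiating $\Phi(\theta)=\Phi(\theta')$ gives $d\Phi(\dot\theta)=d\Phi(\dot\theta')\in\mathcal T(\theta')$. $\square$

**Proof of Lemma 3.** View $A$ and $Y=(y_{j\alpha})$ as matrices with one column for each factor. Let column $\alpha$ of $A$ be the indicator of $B_\alpha$, and suppose that $J_A(Y)=0$. For a free pair $\{i,j\}$ with $i\in B_\alpha$, this says

$$y_{j\alpha}=0\quad\text{if }j\notin\textstyle\bigcup_\beta B_\beta,\qquad\qquad y_{j\alpha}+y_{i\beta}=0\quad\text{if }j\in B_\beta .$$

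By condition (1), all rows of $Y$ outside $\bigcup_\beta B_\beta$ vanish. Any two nodes of $B_\beta$ have a common free neighbour in $B_\alpha$, so $y_{j\alpha}$ takes a single value $Q_{\beta\alpha}$ for $j\in B_\beta$. The same equations show that $Q$ is skew-symmetric.

If $k(\alpha)<k(\beta)$, then by condition (2) some $j\in B_\beta$ lies outside $C_{k(\alpha)}$. Hence $Q_{\beta\alpha}=y_{j\alpha}=0$. So $Q$ is block diagonal, with skew-symmetric blocks of sizes $r_k$. Therefore $\dim\ker J_A\le\sum_k\binom{r_k}{2}$, and $\operatorname{rank}J_A\ge\sum_k\nu_k$. $\square$

**Proof of Lemma 4.** Let $\mathcal F$ be the set of free pairs of $G$, and let $\nu'$ be the sum of $\nu_k$ over the other communities. Choose matrices $A_k$ for those communities that show the resulting pattern to be transversal. Let $V'\subseteq\mathbb R^{\mathcal F}$ be the image of their map $J_A$ with respect to $G$.

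We have $\dim V'\le\nu'$, while the projection of $V'$ to the coordinates $\mathcal F\setminus F$ has dimension $\nu'$. Hence

$$\dim V'=\nu',\qquad V'\cap\mathbb R^F=\{0\}. \tag{12}$$

The exchange is successful, so by Lemma 3 the pattern with graph $G$ and the single community $(B,r)$ is transversal. Choose rows $a_i\in\mathbb R^r$, $i\in B$, that attain the rank $r|B|-\binom r2$ and such that any $r$ of them are independent. Almost every choice has both properties.

Let $h(i)$ be the position of $i$ in the ordering. For $\tau>0$, give the community $(C,r)$ the rows $\tau^{h(i)}a_i$ for $i\in B$, and zero rows elsewhere. Let $y_i$ denote the rows of its matrix $Y$. Its contribution to $J_A(Y)$ is as follows.

- On a free pair inside $B$, it depends only on $(y_i)_{i\in B}$.
- On a free pair $\{i,j\}$ with $i\in B$ and $j\in C\setminus B$, it equals $\tau^{h(i)}a_i^\top y_j$.
- On every other free pair, it vanishes.

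The image of this contribution is therefore a direct sum

$$V(\tau)=V_B(\tau)\oplus\bigoplus_{j\in C\setminus B}V_j(\tau).$$

Here $V_B(\tau)\subseteq\mathbb R^{F_B}$, where $F_B$ is the set of free pairs inside $B$. Scaling $a_i$ and $y_i$ by $\tau^{h(i)}$ only rescales the coordinates of $\mathbb R^{F_B}$. Hence $\dim V_B(\tau)=r|B|-\binom r2$ for every $\tau>0$.

Fix $j\in C\setminus B$. It has a free neighbour in each of $B_1,\dots,B_r$, so its first $r$ free neighbours $i_1,\dots,i_r$ lie in $B$. Let $w_1,\dots,w_r$ be the basis dual to $a_{i_1},\dots,a_{i_r}$. The choice $y_j=\tau^{-h(i_s)}w_s$ gives a vector of $V_j(\tau)$ that equals $1$ on $\{i_s,j\}$ and $0$ on $\{i_{s'},j\}$ for $s'\ne s$. Its other nonzero entries come from later nodes of $B$, so they are $O(\tau)$ as $\tau\to0$. These $r$ vectors form a basis of $V_j(\tau)$.

Thus $V(\tau)$ lies in the space $\mathbb R^{F_B}\oplus\bigoplus_jV_j(\tau)$, which has a basis converging to the standard basis of $\mathbb R^F$. Linear independence is an open condition, so (12) gives $V(\tau)\cap V'=\{0\}$ for small $\tau$. For such $\tau$, the map $J_A$ of the original pattern has rank

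$$\nu'+r|B|-\binom r2+r\,(|C|-|B|)=\nu'+r|C|-\binom r2 .$$

So the original pattern is transversal. $\square$

**Proof of Lemma 5.** Let $D=\operatorname{df}(\mathcal P)$, and fix one of the finitely many patterns $\mathcal P'$. The map $\iota(\theta')=\theta'/(1+\|\theta'\|)$ is a semialgebraic homeomorphism of the ambient Euclidean space onto its open unit ball. The set

$$V=\{(\iota(\theta'),\Phi(\theta')):\theta'\in\mathcal M(\mathcal P')\}$$

is semialgebraic of dimension at most $D$. Let $\mathcal Z$ be the projection of $\overline V\setminus V$ to the second coordinate. Then $\dim\mathcal Z<D$.

The set $\{\theta\in\mathcal M(\mathcal P):\Phi(\theta)\in\mathcal Z\}$ is null. Otherwise, being semialgebraic, it would contain an open subset of $\mathcal M(\mathcal P)$. By transversality, $\Phi$ is an immersion at some point of that subset, which would give $\dim\mathcal Z\ge D$.

Now suppose that $\Phi(\theta)\notin\mathcal Z$ and $\Phi(\theta_j)\to\Phi(\theta)$. The bounded sequence $(\iota(\theta_j),\Phi(\theta_j))$ has a subsequence converging in $\overline V$. The second coordinate of the limit is $\Phi(\theta)\notin\mathcal Z$, so the limit lies in $V$. Applying $\iota^{-1}$ shows that this subsequence of $(\theta_j)$ converges in $\mathcal M(\mathcal P')$. $\square$
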